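\documentclass[final]{siamart190516}
\newtheorem{remark}{Remark}[section]
\usepackage{amssymb,amsfonts}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\st}{\operatorname{st}}

\title{Linear-cost auxiliary space preconditioners on surfaces without a reference surface or grid hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We precondition discrete Laplace--Beltrami type operators on a closed triangulated hypersurface of dimension $d\geq2$ without using a reference surface or a grid hierarchy. The $N$ elements are assumed to satisfy an angle condition with constant $\gamma$ (the maximum angle condition if $d=2$), and their adjacency graph is assumed to have polynomial expansion. For linear Lagrange and Crouzeix--Raviart elements, a deterministic algorithm builds in $O(N)$ operations a preconditioner that is applied in $O(N)$ operations and has condition number at most $(d+1)^2\gamma$, uniformly in piecewise constant scalar coefficients. For a sufficiently penalized linear discontinuous Galerkin method the bound is three times larger. The graph assumption holds for every shape regular mesh, however graded, on a hypersurface whose geodesic balls of radius $r$ have volume $O(r^d)$. If $d=2$, it can be replaced by the bound $N^{1-\epsilon}$ on the genus, with $\epsilon>0$ fixed. The constants in the operation counts depend on these assumptions and are large.
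\end{abstract}

\begin{AMS}65N30, 65N55, 65F08, 05C85\end{AMS}
\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Linear-cost preconditioners on surfaces}{Linear-cost preconditioners on surfaces}

\section{Introduction}
A preconditioner for a finite element system with $N$ elements is optimal if it can be built and applied in $O(N)$ operations and keeps the condition number bounded. Classical multilevel theory provides such preconditioners when the mesh comes from repeated refinement of a coarse one. Surface meshes are often produced by scanning, contouring or remeshing, and then no refinement history exists.

Multilevel methods for the Laplace--Beltrami operator were studied in \cite{AKS,MKB,KY,BP}. Li \cite{Li} obtained uniform preconditioners on hypersurfaces of any dimension by the auxiliary space method \cite{Xu}. The main result there, \cite[Theorem~3.1]{Li}, has two assumptions. The discrete surface $\mathcal M_h$ is a bi-Lipschitz image of a fixed polyhedral surface $\mathcal M_0$ (\textbf{A1}), and its mesh is the image of the last member of a nested sequence of shape regular grids on $\mathcal M_0$ (\textbf{A2}). The condition number bound depends on $\mathcal M_0$ and on the Lipschitz constants. Scalar solvers of this kind are also the building blocks of the later surface $H(\mathrm{curl})$ and $H(\mathrm{div})$ preconditioners in \cite{Li2}.

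On Euclidean domains, a missing hierarchy can be replaced by auxiliary structured grids. See \cite{Xu}, the nearly optimal method \cite{GWX} for graded meshes, and the recent optimal method \cite{Morley} for Morley elements. A second approach replaces the stiffness matrix by a graph Laplacian \cite{BHV}. For planar graphs, Koutis and Miller \cite{KM} gave a solver with linear work, which covers linear elements for the Laplace--Beltrami equation on surfaces of genus zero. For general graphs with $m$ edges, the randomized solver \cite{JS} needs $m(\log\log m)^{O(1)}$ expected operations per digit of accuracy, and the deterministic solver \cite{CGLNPS} needs $m^{1+o(1)}$. Uniform preconditioners of linear size always exist \cite{KLPSS}, but that construction has superlinear cost.

In this work we remove \textbf{A1} and \textbf{A2}. They are replaced by an angle condition and a combinatorial condition on the element adjacency graph, both of which follow from \textbf{A1} and \textbf{A2}. Theorem~\ref{main} gives a deterministic optimal preconditioner whose condition number is at most $(d+1)^2\gamma$, where $d$ is the dimension and $\gamma$ is the constant in the angle condition. This bound involves neither the global shape of the surface nor the piecewise constant coefficients of the equation. The combinatorial condition enters only the constant in the $O(N)$ cost. It holds for all shape regular meshes with Euclidean volume growth of geodesic balls, and for all two-dimensional meshes of genus at most $N^{1-\epsilon}$. The algebraic result behind it, Theorem~\ref{multilevel}, applies to weighted Laplacians of all bounded degree graphs with strongly sublinear separators. We know of no earlier deterministic linear bound for this class.

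The closest earlier work is \cite{KM}, from which we take the idea of cutting the graph into small pieces and simplifying each piece while keeping its interface. That recursion relies on the coarse graphs being planar again. Our assumption is not inherited by coarse graphs with uniform constants. We therefore partition the original mesh at all scales and let the pieces grow from level to level. The growth is slow enough that the almost linear algorithm of \cite{CGLNPS} remains affordable on each piece. The main new ingredient is Lemma~\ref{coarsen}, which finds these partitions in linear time without coordinates or an embedding.

The same framework covers the Crouzeix--Raviart (CR) and discontinuous Galerkin (DG) methods of \cite{Li}, with bounds that no longer involve the Poincar\'e constant or the vertex valence. Our results concern asymptotic cost in exact arithmetic. The constants are far larger than those of geometric multigrid, and we report no experiments.

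Section~\ref{secabstract} develops the algebraic theory. Section~\ref{seclinear} treats linear nodal elements and describes the surfaces that are covered. The CR and DG methods follow in Section~\ref{secNC}, and Section~\ref{secconclusion} comments on higher order elements.

\section{Abstract framework}\label{secabstract}
We identify a symmetric matrix $A$ with the form $A(x)=x^TAx$, and write $A\preceq B$ if $A(x)\leq B(x)$ for all $x$. SPD and SPSD stand for symmetric positive definite and semi-definite. For SPD $B$ and SPSD $A$, $\kappa(BA)$ is the ratio of the largest to the smallest nonzero eigenvalue of $BA$. It governs the preconditioned conjugate gradient (PCG) method also when $A$ is singular, see \cite[Section~2.1]{Li}. All algorithms are deterministic. Arithmetic operations, comparisons, elementary functions and memory accesses have unit cost.

A \emph{network} is a finite loopless multigraph with edge weights $w_e>0$, identified with the form
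\[
 L(x)=\sum_{e=uv}w_e(x_u-x_v)^2 .
\]
Its number of edges is $|L|$. One vertex, the \emph{ground}, may be fixed at the value zero, and the other vertices are the \emph{unknowns}. The network is SPD if and only if every unknown is connected to the ground. In that case there are at most $|L|$ unknowns.

We shall use Chebyshev acceleration in the following standard form.
\begin{lemma}\label{cheb}
Let $A,C$ be SPD with $\lambda^{-1}A^{-1}\preceq C\preceq A^{-1}$, where $\lambda>1$, and let $\nu=\lceil\sqrt\lambda\,\rceil$. There is a symmetric $B$ with $\frac12A^{-1}\preceq B\preceq A^{-1}$ whose action requires at most $\nu$ applications of each of $A$ and $C$, and $O(\nu)$ vector operations.
\end{lemma}
\begin{proof}
Let $p$ be the Chebyshev polynomial of degree $\nu$ for $[\lambda^{-1},1]$ with $p(0)=1$. On this interval $|p|\leq2e^{-2\nu/\sqrt\lambda}<\frac13$. Take $B=\frac34(I-p(CA))A^{-1}$ and evaluate it by the three-term recurrence.
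\end{proof}

\subsection{Tools from graph theory}
Let $\Lambda\geq1$ and let $a\geq0$ be an integer. We call a graph \emph{$(\Lambda,a)$-sparse} if the following holds for every integer $t\geq0$. Whenever $\mathcal F$ is a family of disjoint vertex sets, each inducing a connected subgraph of radius at most $t$,
\begin{equation}\label{sparse}
 \#\{\text{pairs of sets in }\mathcal F\text{ joined by an edge}\}\leq\Lambda(t+1)^a|\mathcal F|.
\end{equation}
This property is known as polynomial expansion, and it passes to subgraphs. We quote three results.

\begin{lemma}[Separators \cite{PRS,DN}]\label{separator}
There are $C_0\geq1$ and $\sigma\in(0,1]$, depending only on $\Lambda$ and $a$, such that every nonempty vertex set $W$ of a $(\Lambda,a)$-sparse graph is a disjoint union $W_1\cup Z\cup W_2$ with $|Z|\leq C_0|W|^{1-\sigma}$, $|W_1|,|W_2|\leq\frac23|W|$, and no edge between $W_1$ and $W_2$.
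\end{lemma}
Conversely, such separators imply polynomial expansion \cite{DN}. We use only their existence.

The volume $\vol(Y)$ of a vertex set is the sum of its degrees. A graph has \emph{conductance} at least $\phi$ if at least $\phi\min\{\vol(Y),\vol(Y^c)\}$ edges leave each vertex set $Y$. A partition \emph{cuts} the edges that join different parts.

\begin{lemma}[Expander decomposition \cite{CGLNPS}]\label{expander}
For each $\delta>0$ there are $c_\delta>0$ and a deterministic algorithm with the following property. Given $\eta\in(0,1]$ and a simple graph with $m\geq1$ edges and no isolated vertices, it finds in at most $c_\delta^{-1}m^{1+\delta}$ operations a partition that cuts at most $\eta m$ edges. Each part is a single vertex or induces a connected graph of conductance at least $c_\delta\eta m^{-\delta}$.
\end{lemma}
This is the result of \cite{CGLNPS} with conductance $\Omega(\eta/(\log m)^{O(r^2)})$ and running time $m^{1+O(1/r)+o(1)}(\log m)^{O(r^2)}$, for a large fixed $r$. Isolated vertices will be treated as singleton parts.

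For a spanning tree $T$ of a network, the \emph{stretch} of an edge $e$ is $\st(e)=w_e\sum_fw_f^{-1}$, where $f$ runs over the tree path between the ends of $e$.

\begin{lemma}[Low-stretch trees \cite{EEST}]\label{stretch}
In a connected simple network with $m$ edges, a spanning tree with $\sum_e\st(e)=O(m\log^3(2m))$ can be found deterministically in $O(m\log^2(2m))$ operations.
\end{lemma}

\subsection{Nested partitions in linear time}
The \emph{quotient} of a graph by a partition is the multigraph that has one node for each part and one edge for each cut edge.

For planar and minor-free graphs, separators are computed quickly by first contracting connected clusters \cite{Goodrich,RW}. Under \eqref{sparse}, contraction is guaranteed to leave few adjacent pairs only if the clusters have small radius. The next proof obtains such clusters at every scale from the ball growing procedure of Awerbuch \cite{Awerbuch}.

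\begin{lemma}\label{coarsen}
Let $G$ be connected and $(\Lambda,a)$-sparse, with degrees at most $\Delta$. There are integers $b,q_*\geq2$, depending only on $\Delta,\Lambda,a$, with the following property. Let $q\geq q_*$ be an integer, and let $Q$ be the quotient of $G$ by a partition into connected sets of at most $q$ vertices. Suppose $Q$ has $m\geq1$ edges. Then from $Q$ one can compute a coarser partition into connected sets of at most $q^b$ vertices that cuts at most $m/q$ edges. The cost is $O(m)$, with a constant depending only on $\Delta,\Lambda,a$.
\end{lemma}
\begin{proof}
The multigraph $Q$ has $n\leq2m$ nodes, with degrees between $1$ and $\Delta q$. With $\sigma$ from Lemma~\ref{separator}, put
\[
 \beta=2\lceil8/\sigma\rceil,\qquad K_0=q^{4(a+1)},\qquad K_{i+1}=K_i^2,\qquad t_i=\lceil4q\log_2K_i\rceil .
\]
The number $q_*$ is taken large enough for the inequalities below.

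\emph{Step 1: balls.} Choose an unassigned node as a root. Let $D_0\subset D_1\subset\cdots$ be the breadth-first balls around it in the subgraph of unassigned nodes. Volumes are measured in $Q$. Stop at the first $\rho$ for which at most $\vol(D_\rho)/(4q)$ edges join $D_\rho$ to the other unassigned nodes. Assign $D_\rho$, call it a \emph{ball}, and repeat. This costs $O(m)$, cuts at most $m/(2q)$ edges, and gives a rooted breadth-first tree in each ball.

For $j<\rho$, the stopping test failed, so
\[
 \vol(D_{j+1})\geq\Big(1+\frac1{4q}\Big)\vol(D_j)\geq2^{1/(4q)}\vol(D_j).
\]
Define the \emph{height} of a node of $D_\rho$ as $\rho$ minus its depth. Summing over the balls, we find that at most $2m\,2^{-t/(4q)}$ nodes have height at least $t$.

\emph{Step 2: clusters.} Number the nodes $1,\dots,n$ in depth-first preorder of the forest. Every node counts as its own ancestor and descendant. For $i\geq1$, let $U_i$ consist of the nodes that have height at least $t_i$ or have a descendant whose number is divisible by $K_i$. Then $U_{i+1}\subseteq U_i$, and $U_i$ contains all ancestors of its members. A node has at most $t_i$ ancestors of height less than $t_i$. Hence
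\[
 |U_i|\leq\frac{2m}{K_i}+\frac{t_in}{K_i}\leq\frac{2(t_i+1)m}{K_i}.
\]
The descendants of a node outside $U_i$ carry consecutive numbers, none divisible by $K_i$, so there are fewer than $K_i$ of them. In particular, a ball disjoint from $U_i$ has fewer than $K_i$ nodes.

Every other ball is partitioned into \emph{$i$-clusters}. The cluster of $u\in U_i$ is the set of nodes whose nearest ancestor in $U_i$ is $u$. It consists of $u$ and the subtrees of those children of $u$ that are not in $U_i$. It therefore has at most $1+\Delta qK_i$ nodes, all within tree distance $t_i$ of $u$. As a vertex set of $G$ it is connected, has radius less than $q(t_i+1)$, and satisfies
\begin{equation}\label{clustersize}
 \#\text{vertices}\leq K_i^2,\qquad\#\text{incident edges}\leq K_i^2,
\end{equation}
because $\Delta q(1+\Delta qK_i)\leq K_i^2$.

Let $Q_i$ be the simple graph on $U_i$ in which two clusters are adjacent if they lie in the same ball and are joined by an edge. We have $t_i+1\leq6q\log_2K_i$ and $q^{2a+1}\leq K_i^{1/4}$. Thus \eqref{sparse} gives
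\begin{equation}\label{Qi}
 |U_i|+|E(Q_i)|\leq4\Lambda q^a(t_i+1)^{a+1}\frac m{K_i}\leq mK_i^{-1/2}.
\end{equation}
Let $I\geq1$ be the least index with $K_I^\beta\geq n$. We obtain $Q_1$ from $Q$, and $Q_{i+1}$ from $Q_i$, by traversing the forest (restricted to $U_i$ in the latter case), relabeling the edges, and removing duplicates by bucket sort. Each step is linear in the size of its input. By \eqref{Qi}, all of $Q_1,\dots,Q_I$ are computed in $O(m)$ operations.

\emph{Step 3: subgraphs of large conductance are small.} Write $K=K_i$. Let $Y\subseteq U_i$ be a single cluster, or induce a connected subgraph of $Q_i$ with conductance at least $K^{-3}$. Let $W$ be the corresponding vertex set of $G$. We claim that
\begin{equation}\label{small}
 |W|\leq K^{8/\sigma}\leq K_{i-1}^\beta .
\end{equation}
For a single cluster this follows from \eqref{clustersize}. Otherwise split $W=W_1\cup Z\cup W_2$ by Lemma~\ref{separator}, and suppose first that $K^2|Z|\leq|W|/6$. The clusters meeting $Z$ cover at most $|W|/6$ vertices. Each other cluster is connected and so lies in $W_1$ or in $W_2$. Let $Y_1,Y_2$ be these two families. Each covers at least $|W|/3-|W|/6$ vertices, and therefore contains at least $|W|/(6K^2)$ clusters. Every edge of $Q_i[Y]$ leaving $Y_1$ ends in a cluster that meets $Z$, so there are at most $K^2|Z|$ such edges. The conductance bound gives $K^2|Z|\geq K^{-3}|W|/(6K^2)$, that is,
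\[
 |W|\leq6K^7|Z|.
\]
This inequality also holds when $K^2|Z|>|W|/6$. Hence $|W|^\sigma\leq6C_0K^7\leq K^8$, which proves \eqref{small}.

\emph{Step 4: splitting the balls.} We construct partitions $\mathcal R_I,\dots,\mathcal R_0$ of the nodes, each refining the previous one, such that the parts of $\mathcal R_i$ have at most $K_i^\beta$ nodes. For $i\geq1$, each part is a union of $i$-clusters or a ball disjoint from $U_i$. Let $\mathcal R_I$ consist of the balls.

To obtain $\mathcal R_{i-1}$, leave the balls disjoint from $U_i$ untouched. They have fewer than $K_i\leq K_{i-1}^\beta$ nodes. Split every other part $X$ by applying Lemma~\ref{expander} to $Q_i[X\cap U_i]$, with $\eta=K_i^{-2}$ and $\delta=1/(8\beta)$. This graph has at most $K_i^{2\beta}$ edges, so the conductance obtained is at least $c_\delta K_i^{-9/4}\geq K_i^{-3}$. By \eqref{small} the new parts have the required size. They have the required form because the clusters are nested.

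Step $i$ needs part labels only on $U_i$. A node inherits its label from its nearest ancestor in $U_{i+1}$, or from its ball if $i=I$ or there is no such ancestor. By \eqref{Qi}, the step therefore costs $O(1+mK_i^{-1/2}K_i^{1/4})$. By \eqref{clustersize} and \eqref{Qi}, it cuts at most $K_i^2\eta|E(Q_i)|\leq mK_i^{-1/2}$ edges of $Q$. In total, Step~4 costs $O(m)$ and cuts at most $2mK_1^{-1/2}\leq m/(2q)$ edges.

Finally, split the parts of $\mathcal R_0$ into connected components. No further edge is cut, and every part has at most $qK_0^\beta$ vertices of $G$. Take $b=1+4(a+1)\beta$.
\end{proof}

We allow a small exceptional set of edges. A connected graph $G$ with $N$ vertices is \emph{admissible}, with parameters $\Delta,\Lambda,a$ and $\epsilon\in(0,1]$, if its degrees are at most $\Delta$ and we are given a set $E_0$ of at most $\Lambda N^{1-\epsilon}$ edges such that $G-E_0$ is $(\Lambda,a)$-sparse. The main case is $E_0=\emptyset$.

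\begin{corollary}\label{hierarchy}
Let $G$ be admissible. There are integers $b,q_*\geq2$, depending only on the parameters, with the following property. For an integer $q\geq q_*$, put $q_1=q$ and $q_{j+1}=q_j^b$. In $O(N)$ operations one can compute successively coarser partitions $\mathcal P_1,\mathcal P_2,\dots$ such that $\mathcal P_j$ has parts of at most $q_j^b$ vertices and cuts at most $2\Delta N/q_j$ edges. They are stored by parent pointers, up to the first partition with only one part.
\end{corollary}
\begin{proof}
Enlarge the numbers in Lemma~\ref{coarsen} so that $b\geq2/\epsilon$ and $q_*\geq\Lambda$. Start from the partition $\mathcal P_0$ into singletons. While $q_j\leq N^{\epsilon/2}$, obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by applying that lemma, with $q_j$, to each component of $G-E_0$ that still has several parts. The number of cut edges of $G$ is at most
\[
 \Delta N/q_j+|E_0|\leq\Delta N/q_j+\Lambda N/q_j^2\leq2\Delta N/q_j .
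\]
When $q_j>N^{\epsilon/2}$, we have $N\leq q_j^b$ and take the partition with one part. Since $G$ is connected, the number of parts exceeds the number of cut edges by at most one. The total cost is thus $O(N+\sum_jN/q_j)=O(N)$.
\end{proof}

\subsection{Auxiliary space preconditioning}
The next two lemmas adapt known constructions to our setting. Sparsification by expander decomposition and contraction of heavy edges is due to \cite{STsparse}, with a deterministic version in \cite{CGLNPS}. The use of additional vertices goes back to \cite{Gremban}. Reduction to a tree and a small sparsified core follows \cite{STsolver,Madry}. We give proofs because we need arbitrary real weights and prescribed interface vertices.

\begin{lemma}\label{stars}
Let $\delta\in(0,1]$, and let $H$ be a network with $m\leq s$ edges and $n$ vertices, none isolated. In $O(ms^\delta)$ operations one can construct a union $\widehat H$ of stars, with new centers and with leaves among the vertices of $H$, such that
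\[
 |\widehat H|=O(n\log^3(2s)),\qquad H(x)\leq\min_y\widehat H(x,y)\leq\chi H(x).
\]
Here $y$ denotes the values at the centers, $\chi=Cs^\delta\geq1$, and all constants depend only on $\delta$.
\end{lemma}
\begin{proof}
First let $H$ be simple with unit weights. Apply Lemma~\ref{expander} with $\eta=\frac12$ and exponent $\delta/2$, and repeat on the cut edges. This splits the edges into graphs of conductance at least $\phi=\frac12c_{\delta/2}s^{-\delta/2}$, and each vertex lies in $O(\log(2s))$ of them. For such a graph $X$,
\[
 X(x)\leq\min_{y\in\mathbb R}\sum_v2\deg_X(v)(x_v-y)^2\leq4\phi^{-2}X(x).
\]
The first bound follows from $(x_u-x_v)^2\leq2(x_u-y)^2+2(x_v-y)^2$, and the second is Cheeger's inequality \cite[Chapter~2]{Chung}. The sum in the middle is the form of a star. This proves the lemma in this case, with $O(n\log(2s))$ edges.

For general weights, sort the edges and divide them into classes $1,2,\dots$. Class $i$ consists of the edges with weights in $(W_i/2,W_i]$, where $W_i$ is the largest weight not yet used. Thus $W_{i+1}\leq W_i/2$. Put $p=\lceil\log_2(32s^2)\rceil$. For an edge $e$ of class $i$, move each end $u$ to the representative $u'$ of its component in the graph formed by the classes up to $i-p$. A union-find structure provides the representatives. The Cauchy--Schwarz inequality along a path of at most $s$ edges, all heavier than $2^{p-1}W_i$, gives
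\[
 w_e(x_u-x_{u'})^2\leq s2^{1-p}H(x).
\]
The sum of these terms over all ends of edges is at most $H(x)/8$. By the triangle inequality, the moved network $H'$, with loops deleted, satisfies $|H'(x)^{1/2}-H(x)^{1/2}|\leq\frac12H(x)^{1/2}$. Hence $\frac14H\preceq H'\preceq\frac94H$.

Let $k_i$ be the number of components of the graph formed by the classes up to $i$, with $k_i=n$ for $i\leq0$. Suppose the edges of class $i$ in $H'$ touch $n_i$ vertices. Adding class $i$ to the classes up to $i-p$ lowers the number of components by at least $n_i/2$. Hence $n_i\leq2(k_{i-p}-k_i)$ and $\sum_in_i\leq2pn$.

Merge parallel edges within each class of $H'$. The weights then lie in $(W_i/2,sW_i]$, so the class splits into $O(\log(2s))$ simple graphs, each with weights in an interval $(w/2,w]$. Apply the first paragraph to each of these graphs and multiply its stars by $4w$. The union has $O(pn\log^2(2s))$ edges, and
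\[
 H(x)\leq4H'(x)\leq\min_y\widehat H(x,y)\leq32\phi^{-2}H'(x)\leq72\phi^{-2}H(x).
\]
Apart from the calls to Lemma~\ref{expander}, the cost is $O(m\log(2s))$.
\end{proof}

Suppose that the edges of a network are partitioned into \emph{cells}. A \emph{terminal} of a cell is one of its vertices that is the ground or also belongs to another cell. Let $n_\Gamma$ be the sum over all cells of the number of terminals.

\begin{lemma}[Two-level preconditioner]\label{twolevel}
For each $\delta\in(0,1]$ there is $C_\delta\geq1$ with the following property. Let $L$ be an SPD network with cells of at most $s$ edges, and let $\lambda\geq\omega:=C_\delta s^\delta$. In $O(\omega|L|)$ operations one can construct an SPD network $\widetilde L$, an SPSD matrix $S$ and a matrix $\Pi$ such that
\begin{equation}\label{twolevelbound}
 |\widetilde L|\leq\omega\big(|L|/\lambda+n_\Gamma\big),\qquad
 \lambda^{-1}L^{-1}\preceq S+\Pi\widetilde L^{-1}\Pi^T\preceq L^{-1}.
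\end{equation}
The matrices $S,\Pi,\Pi^T$ are given in factored form and are applied in $O(|L|)$ operations. The network $\widetilde L$ arises by replacing each cell by a cell with no more edges, whose vertices are vertices of the old cell or new vertices used by no other cell.
\end{lemma}
\begin{proof}
Consider a connected component $L_c$ of a cell, with $m$ edges and terminal set $\Gamma$. This set is nonempty because $L$ is SPD. For now, treat the ground as an ordinary vertex. Let $\chi$ be the factor in Lemma~\ref{stars} for the exponent $\delta/2$, and put $\theta=\lambda/(21\chi)$. Then $\theta\geq1$ if $C_\delta$ is large.

Merge parallel edges and take a tree $T\preceq L_c$ from Lemma~\ref{stretch}. Give each vertex $u$ the load $\sum_{e\ni u}\st(e)$. Root the tree and pass the loads from the leaves upward. When the load accumulated at a vertex, including its own, exceeds $\theta$, mark the vertex and pass nothing on. Let $P$ consist of the marked vertices and $\Gamma$. Every component $X$ of $T-P$ has load at most $\theta$, and
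\begin{equation}\label{portals}
 |P|\leq|\Gamma|+O\big(m\log^3(2s)/\theta\big).
\end{equation}
Let $T_X$ consist of the tree edges with an end in $X$. These edge sets are disjoint. Let $\pi u$ be a vertex of $P$ nearest to $u$ in $T$, with edge lengths $1/w_f$. For $u\in X$, the tree path from $u$ to $\pi u$ lies in $T_X$. The stretches, the set $P$ and the map $\pi$ are computed in $O(m\log(2s))$ operations.

Call an edge $e=uv$ \emph{short} if its tree path contains no vertex of $P$, and \emph{long} otherwise. A short edge has its path in some $X$, and $w_e(x_u-x_v)^2\leq\st(e)T_X(x)$ by the Cauchy--Schwarz inequality. If $e$ is long and has an end $u\in X$, the path from $u$ to $\pi u$ is no longer than the tree path of $e$. Hence $w_e(x_u-x_{\pi u})^2\leq\st(e)T_X(x)$. Summation gives
\[
 D(x):=\sum_{\rm short}w_e(x_u-x_v)^2+\sum_{\rm long}w_e\big[(x_u-x_{\pi u})^2+(x_v-x_{\pi v})^2\big]\leq\theta T(x).
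\]
Define the network $H(x)=\sum_{\rm long}w_e(x_{\pi u}-x_{\pi v})^2$ on a subset of $P$. The square of a sum of three terms is at most three times the sum of their squares, so
\[
 L_c\preceq3D+3H\preceq3\theta T+3H,\qquad H\preceq3L_c+3D\preceq6\theta L_c .
\]
With $\widehat H$ from Lemma~\ref{stars}, the network $\widehat L_c=3\theta T+3\widehat H$ therefore satisfies
\begin{equation}\label{local}
 L_c(x)\leq\min_y\widehat L_c(x,y)\leq21\chi\theta L_c(x)=\lambda L_c(x).
\end{equation}

In $\widehat L_c$, the old vertices outside $P$ meet only tree edges. Remove such vertices of degree one or two by Gaussian elimination for as long as possible. Each removal deletes a leaf or replaces two consecutive edges by one, at constant cost. The remaining tree has at most $2|P|$ vertices. By \eqref{portals} and Lemma~\ref{stars}, the remaining network $\widetilde L_c$ has at most $\omega(m/\lambda+|\Gamma|)$ edges if $C_\delta$ is large. If it has more than $m$ edges, discard it and put $\widehat L_c=\widetilde L_c=L_c$. This preserves \eqref{local} and the edge bound.

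Let $\widehat L$ and $\widetilde L$ be the sums over all components of all cells, with the ground fixed at zero. By \eqref{local}, $\widehat L(x,y)=0$ forces $x=0$, and the stars then force $y=0$. So $\widehat L$ is SPD. No terminal was eliminated, so $\widetilde L$ is a Schur complement of $\widehat L$ and is SPD. Block elimination gives
\[
 \widehat L^{-1}=\widehat S+\widehat\Pi\widetilde L^{-1}\widehat\Pi^T,
\]
where $\widehat S$ is the inverse of the eliminated block, padded by zeros, and $\widehat\Pi$ is the discrete harmonic extension. They are applied in $O(|L|)$ operations through the recorded elimination steps. Let $J(x,y)=x$, $S=J\widehat SJ^T$ and $\Pi=J\widehat\Pi$. Then $S+\Pi\widetilde L^{-1}\Pi^T=J\widehat L^{-1}J^T$ is the inverse of the form $\min_y\widehat L(x,y)$. Summing \eqref{local} and inverting proves \eqref{twolevelbound}.
\end{proof}

A network $L$ is \emph{subordinate} to a graph $G$, with constant $n_0$, if it is given as a sum $L=\sum_\tau L_\tau$ over the vertices $\tau$ of $G$ such that
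\begin{itemize}
\item each $L_\tau$ is a network with at most $n_0$ edges;
\item for each unknown $z$, the set of all $\tau$ for which $L_\tau$ has an edge at $z$ is connected in $G$.
\end{itemize}
For example, every weighted Laplacian of a bounded degree graph is subordinate to that graph: give half of the weight of each edge to each of its ends.

\begin{theorem}\label{multilevel}
Let $G$ be an admissible graph with $N$ vertices, and let $L$ be an SPD network subordinate to $G$. In $O(N)$ operations one can construct a symmetric $B$ that is applied in $O(N)$ operations and satisfies
\[
 \tfrac12L^{-1}\preceq B\preceq L^{-1}.
\]
The constants depend only on $n_0$ and the parameters of $G$, and not on the weights.
\end{theorem}
\begin{proof}
Take $b$ from Corollary~\ref{hierarchy} and put $\delta=1/(100b^2)$. Let $R_0$ be an integer with $R_0\geq\max\{q_*,n_0,10\Delta\}$ and $R_0^{0.01}\geq\max\{4,C_\delta\}$. Set
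\[
 R_{k+1}=R_k^{3/2},\qquad\lambda_k=R_k^{0.55},\qquad M=n_0R_0N .
\]
Compute the partitions of Corollary~\ref{hierarchy} with $q=R_0^2$. Let $j(k)$ be the least $j$ with $q_j\geq R_k^2$. Then $j(0)=1$, $j(k+1)\leq j(k)+1$ and $q_{j(k)}\leq R_k^{2b}$. The construction is Algorithm~\ref{alg}. Its last line is a polynomial multilevel recursion as in \cite{AV,STsolver}.

\begin{algorithm}[H]
\caption{Multilevel preconditioner $B=B_0$}\label{alg}
Set $k=0$ and $L_0=L$, with one cell $\sum_{\tau\in X}L_\tau$ for each $X\in\mathcal P_1$.

\textbf{While} $|L_k|>M^{1/20}$

\qquad apply Lemma~\ref{twolevel} with $\lambda=\lambda_k$ to obtain $S_k$, $\Pi_k$ and $L_{k+1}=\widetilde L_k$;

\qquad merge the cells of $L_{k+1}$ according to $\mathcal P_{j(k+1)}$, and increase $k$ by one;

\textbf{EndWhile}

Set $\ell=k$ and $B_\ell=L_\ell^{-1}$.

For $k=\ell-1,\dots,0$, define $B_k$ by Lemma~\ref{cheb} with $A=L_k$, $C=S_k+\Pi_kB_{k+1}\Pi_k^T$ and $\lambda=2\lambda_k$.
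\end{algorithm}

\emph{Sizes of the levels.} The cell of a part $X$ never has more than $n_0|X|$ edges. At step $k$ we may therefore take $s=R_k^{3b^2}$, so that $\omega=C_\delta R_k^{0.03}\leq R_k^{0.04}\leq\lambda_k$.

By induction, every vertex of the cell of $X$ is the ground, a vertex of some $L_\tau$ with $\tau\in X$, or a vertex of no other cell. Let $z$ be a terminal of this cell other than the ground. It then occurs in some $L_\tau$ with $\tau\in X$ and in some $L_{\tau'}$ with $\tau'\notin X$. Since $L$ is subordinate to $G$, we may choose $\tau\tau'$ to be an edge of $G$. Each cut edge accounts for at most $4n_0$ pairs $(X,z)$ in this way. The ground is counted at most once per part, and the number of parts exceeds the number of cut edges by at most one. Hence
\[
 n_\Gamma\leq(4n_0+1)\,2\Delta NR_k^{-2}+1\leq MR_k^{-2}+1 .
\]
We claim that $|L_k|\leq\max\{M/R_k,M^{1/20}\}$. This holds for $k=0$. If it holds for $k$ and the loop continues, then $1\leq|L_k|\leq M/R_k$, so $R_k\leq M$. Now \eqref{twolevelbound} gives
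\[
 |L_{k+1}|\leq R_k^{0.04}\big(MR_k^{-1.55}+MR_k^{-2}+1\big)
 \leq2MR_k^{-1.51}+M^{0.04}\leq\frac M{2R_{k+1}}+\frac{M^{1/20}}2 .
\]
This proves the claim. In particular the loop ends, and $|L_k|\leq M/R_k$ and $R_k\leq M$ for all $k<\ell$.

\emph{Spectral bounds.} Suppose $\frac12L_{k+1}^{-1}\preceq B_{k+1}\preceq L_{k+1}^{-1}$. Since $S_k$ is SPSD, \eqref{twolevelbound} implies
\[
 (2\lambda_k)^{-1}L_k^{-1}\preceq S_k+\Pi_kB_{k+1}\Pi_k^T\preceq L_k^{-1}.
\]
Lemma~\ref{cheb} gives $\frac12L_k^{-1}\preceq B_k\preceq L_k^{-1}$. By downward induction this holds for $k=0$.

\emph{Cost.} Step $k$ of the loop costs $O(MR_k^{-0.96})$, and inverting $L_\ell$ costs $O(M^{3/20})$. So the construction costs $O(M)$. The Chebyshev degrees satisfy $\nu_k=\lceil\sqrt{2\lambda_k}\,\rceil\leq R_k^{0.3}$. Since $R_0\cdots R_k\leq R_k^3$, we have $\nu_0\cdots\nu_k\leq R_k^{0.9}$. In one application of $B_0$, the total work on a level $k<\ell$ is
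\[
 O(\nu_0\cdots\nu_k|L_k|)=O(MR_k^{-0.1}).
\]
The matrix $B_\ell$ is applied at most $M^{0.9}$ times, each at cost $O(M^{0.1})$. The sum over all levels is $O(M)=O(N)$.
\end{proof}

\begin{corollary}\label{semidefinite}
Let $G$ be admissible with $N$ vertices, and let $L$ be a connected network, with or without a ground, that is subordinate to $G$. Let $A$ be SPSD with $c_1A\preceq L\preceq c_2A$, where $c_1>0$. Then an SPD matrix $B$ with $\kappa(BA)\leq2c_2/c_1$ can be constructed and applied in $O(N)$ operations, with constants as in Theorem~\ref{multilevel}.
\end{corollary}
\begin{proof}
If $L$ has a ground, it is SPD and Theorem~\ref{multilevel} applies. Otherwise the kernels of $L$ and $A$ consist of the constant vectors. Choose an unknown $z$, and add the ground edge $x_z^2$ to some $L_\tau$ that has an edge at $z$. Apply the theorem to the resulting network $L_*$.

Let $r$ be orthogonal to the constants and let $x=L_*^{-1}r$. Testing $L_*x=r$ with a constant vector gives $x_z=0$, so $Lx=r$. Thus $r^TL_*^{-1}r=r^TL^+r$, where $L^+$ is the pseudoinverse. On the range of $A$ we obtain
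\[
 (2c_2)^{-1}r^TA^+r\leq r^TBr\leq c_1^{-1}r^TA^+r .
\]
The nonzero eigenvalues of $BA$ therefore lie in $[(2c_2)^{-1},c_1^{-1}]$.
\end{proof}

\section{Laplace--Beltrami equation and linear nodal elements}\label{seclinear}
Let $d\geq2$, and let $\mathcal M_h\subset\mathbb R^{d+1}$ be a connected closed polyhedral hypersurface with a conforming triangulation $\mathcal T_h$ into $N$ simplices. The \emph{dual graph} $G_h$ has the elements as vertices, two of them being adjacent if they share a $(d-1)$-face. It is connected, has degree $d+1$, and is obtained from the element list in $O(N)$ operations by radix sort. Because $\mathcal M_h$ is a manifold, the elements containing a given subsimplex form a connected set in $G_h$.

\subsection{Linear nodal element discretization}
For arbitrary numbers $\mu_\tau>0$ and $c_\tau\geq0$, let
\[
 a_h(v,w)=\sum_{\tau\in\mathcal T_h}\big[\mu_\tau(\nabla_\tau v,\nabla_\tau w)_\tau+c_\tau(v,w)_\tau\big],
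\]
where $\nabla_\tau$ is the tangential gradient. The case $\mu_\tau=1$, $c_\tau=c\in\{0,1\}$ is the discretization of $-\Delta_{\mathcal M}u+cu=f$ in \cite{Li}. Let $A_h$ be the matrix of $a_h$ on the continuous piecewise linear functions, in the nodal basis. We make two assumptions.
\begin{itemize}
\item[\textbf{B1.}] There is $\gamma\geq1$ such that $|\xi|^2\leq\gamma\sum_e(t_e\cdot\xi)^2$ for all $\tau\in\mathcal T_h$ and all vectors $\xi$ tangent to $\tau$. The sum is over the edges of $\tau$, and $t_e$ is a unit vector along $e$.
\item[\textbf{B2.}] The dual graph $G_h$ is admissible. For example, it is $(\Lambda,a)$-sparse.
\end{itemize}

We call $\mathcal T_h$ shape regular with constant $c_0$ if $|\tau|\geq c_0h_\tau^d$ for all $\tau$, where $h_\tau=\operatorname{diam}\tau$. The $d$ unit edge vectors at a vertex of $\tau$ then have determinant at least $d!\,c_0$ in absolute value, so \textbf{B1} holds with $\gamma=\gamma(d,c_0)$. For a triangle, the tangential matrix $\sum_et_et_e^T$ has trace $3$, and its determinant is the sum of the squared sines of the angles. So for $d=2$, \textbf{B1} is the maximum angle condition, and it permits arbitrarily small angles.

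\subsection{Preconditioners for linear nodal elements}
We can now prove the main result.

\begin{theorem}\label{main}
Assume \textbf{\textup{B1}} and \textbf{\textup{B2}}. A deterministic algorithm constructs in at most $CN$ operations an SPD preconditioner $B_h$ that is applied in at most $CN$ operations and satisfies
\[
 \kappa(B_hA_h)\leq(d+1)^2\gamma .
\]
The constant $C$ depends only on $d$ and the parameters in \textbf{\textup{B2}}.
\end{theorem}
\begin{proof}
For an element $\tau$ with vertices $z_0,\dots,z_d$, define the network
\[
 L_\tau(v)=\mu_\tau|\tau|\sum_{i<j}\frac{(v(z_i)-v(z_j))^2}{|z_i-z_j|^2}+\frac{c_\tau|\tau|}{d+1}\sum_iv(z_i)^2 .
\]
The last terms are edges to the ground, and are omitted if $c_\tau=0$. For affine $v$, the first sum equals $\sum_e(t_e\cdot\nabla_\tau v)^2$. By \textbf{B1}, it lies between $\gamma^{-1}|\nabla_\tau v|^2$ and $\frac12d(d+1)|\nabla_\tau v|^2$. Write $v(z_i)=\bar v+v_i'$ with $\sum_iv_i'=0$. Then
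\begin{equation}\label{mass}
 \|v\|_\tau^2=|\tau|\Big(\bar v^2+\frac{\sum_i(v_i')^2}{(d+1)(d+2)}\Big),
\end{equation}
so $\frac{|\tau|}{d+1}\sum_iv(z_i)^2$ lies between $\|v\|_\tau^2$ and $(d+2)\|v\|_\tau^2$. Since $d+2\leq\frac12(d+1)^2$, the network $L=\sum_\tau L_\tau$ satisfies
\begin{equation}\label{equiv}
 \gamma^{-1}A_h\preceq L\preceq\tfrac12(d+1)^2A_h .
\end{equation}
It is connected. It is subordinate to $G_h$, because the elements around a mesh vertex are connected in $G_h$. Corollary~\ref{semidefinite} finishes the proof.
\end{proof}

Including the setup, PCG with $B_h$ reduces the energy error by a factor $\mathsf{tol}\in(0,1)$ in $O(\sqrt\gamma\,N\log(2/\mathsf{tol}))$ operations.

\subsection{Surfaces that are covered}
Let $\mathbb B(x,r)$ be the closed geodesic ball in $\mathcal M_h$. It is contained in the Euclidean ball with the same center and radius. The next lemma is an intrinsic version of the packing argument for low-density graphs in \cite{HQ}.

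\begin{lemma}\label{density}
Suppose there are $\Theta\geq1$ and an integer $a\geq0$ such that, for all $x\in\mathcal M_h$, $\rho>0$ and $t\geq1$, the ball $\mathbb B(x,t\rho)$ meets at most $\Theta t^a$ elements with $h_\tau\geq\rho$. Then $G_h$ is $(3^a\Theta,a)$-sparse.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be as in \eqref{sparse}. Choose $X\in\mathcal F$ for which $\rho=\max_{\tau\in X}h_\tau$ is least, and a point $x$ in a central element of $X$. Each $Y\in\mathcal F$ adjacent to $X$ contains an element of diameter at least $\rho$. We reach such an element from the center of $X$ along a path with at most $t+1$ elements of $X$, followed by at most $2t+1$ elements of $Y$. Stop at the first element of $Y$ with diameter at least $\rho$. It is preceded by at most $3t+1$ elements, all of diameter at most $\rho$, so it meets $\mathbb B(x,(3t+1)\rho)$. Different sets $Y$ give different elements. Hence $X$ has at most $\Theta(3t+1)^a$ neighbors in $\mathcal F$. Remove $X$ and repeat.
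\end{proof}

\begin{corollary}\label{surfaces}
The conclusion of Theorem~\ref{main} holds in each of the following cases.
\begin{itemize}
\item[\textup{(i)}] $\mathcal T_h$ is shape regular with constant $c_0$, and $|\mathbb B(x,r)|\leq\Theta_0r^d$ for all $x$ and $r$. Here $\gamma$ depends only on $d,c_0$, and $C$ only on $d,c_0,\Theta_0$.
\item[\textup{(ii)}] $d=2$, \textbf{\textup{B1}} holds, and the genus $g$ of $\mathcal M_h$ is at most $N^{1-\epsilon}$, where $0<\epsilon\leq1$. Here $C$ depends only on $\epsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Let an element $\tau$ with $h_\tau\geq\rho$ meet $\mathbb B(x,t\rho)$ at a point $y$. Shrink $\tau$ about $y$ by the factor $\rho/h_\tau$. The result lies in $\tau\cap\mathbb B(x,2t\rho)$ and has volume at least $c_0\rho^d$. There are thus at most $2^d\Theta_0t^d/c_0$ such elements, and Lemma~\ref{density} applies.

(ii) The cubic graph $G_h$ is embedded in the orientable surface $\mathcal M_h$, and the mesh provides the embedding. By \cite{DV}, in a graph of bounded degree with $N$ vertices and a given embedding of genus $g$, one finds in $O(N+g)$ operations a set $E_0$ of $O(\sqrt{gN})$ edges whose removal leaves a planar graph. Planar graphs are $(3,0)$-sparse by Euler's formula, and $|E_0|=O(N^{1-\epsilon/2})$. So \textbf{B2} holds.
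\end{proof}

\begin{remark}
Case \textup{(i)} contains the setting of \cite[Theorem~3.1]{Li}. Suppose $\mathcal M_0$ has $n_F$ flat faces and is mapped onto $\mathcal M_h$ with bi-Lipschitz constant $K$. Then the growth bound holds with $\Theta_0=C(d)n_FK^{2d}$, and the image of a shape regular grid is shape regular. Thus \textbf{\textup{A1}} and shape regularity suffice without \textbf{\textup{A2}}, and $\mathcal M_0$ and $K$ affect the condition number bound only through the angles of $\mathcal T_h$.
\end{remark}

\begin{remark}
The cost is also uniform on families that have no common reference surface. All convex hypersurfaces, however flat or elongated, satisfy the growth bound in \textup{(i)} with $\Theta_0$ equal to the area of the unit $d$-sphere. This follows from the monotonicity of surface area for convex bodies. As a second example, take a connected surface that bounds a union of unit lattice cubes in $\mathbb R^3$, and split each square into two triangles. Lemma~\ref{density} applies with $a=3$ and an absolute $\Theta$, although the genus can be proportional to $N$.
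\end{remark}

\section{Nonconforming and DG methods}\label{secNC}
Corollary~\ref{semidefinite} applies to these methods directly, with no passage through the conforming space. For a $(d-1)$-face $F$, let $m_F$ be its barycenter and $\tau^\pm$ the two elements containing it. We represent an affine function on $\tau$ by its values at the barycenters of the faces of $\tau$. The mean jump of a piecewise affine $v$ across $F$ is
\[
 J_F(v)=v|_{\tau^+}(m_F)-v|_{\tau^-}(m_F).
\]

\subsection{Preconditioners for the CR method}
The CR space consists of the piecewise affine functions with $J_F(v)=0$ for all $F$. Let $A_h^{\rm CR}$ be the matrix of $a_h$ on this space.

\begin{theorem}\label{CR}
Under \textbf{\textup{B1}} and \textbf{\textup{B2}}, there is an SPD preconditioner $B_h^{\rm CR}$, with the cost bounds of Theorem~\ref{main}, such that
\[
 \kappa(B_h^{\rm CR}A_h^{\rm CR})\leq(d+1)^2\gamma .
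\]
\end{theorem}
\begin{proof}
Let $m_i$ be the barycenter of the face of $\tau$ opposite $z_i$, and define
\[
 L_\tau^{\rm CR}(v)=\mu_\tau|\tau|\sum_{i<j}\frac{(v(m_i)-v(m_j))^2}{|m_i-m_j|^2}+\frac{d^2c_\tau|\tau|}{(d+1)(d+2)}\sum_iv(m_i)^2 .
\]
Since $m_i-m_j=(z_j-z_i)/d$, the first term is the same as in $L_\tau$. Moreover $v(m_i)=\bar v-v_i'/d$. By \eqref{mass}, the second term lies between $c_\tau\|v\|_\tau^2$ and $\frac{d^2}{d+2}c_\tau\|v\|_\tau^2$. Hence, for every piecewise affine $v$,
\begin{equation}\label{CRequiv}
 \gamma^{-1}a_h(v,v)\leq\sum_\tau L_\tau^{\rm CR}(v)\leq\tfrac12(d+1)^2a_h(v,v).
\end{equation}
On the CR space each unknown belongs to two adjacent elements. The network is therefore connected and subordinate to $G_h$, and Corollary~\ref{semidefinite} applies.
\end{proof}

\subsection{Preconditioners for the DG method}
Let $\nu^\pm$ be the outward unit conormal of $\tau^\pm$ on $F$. On the space of all piecewise affine functions, define the symmetric matrix $A_h^{\rm DG}$ by
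\begin{align*}
 A_h^{\rm DG}(v)={}&a_h(v,v)+\sum_F\alpha_FJ_F(v)^2\\
 &-\sum_F|F|\big(\mu_{\tau^+}\nabla_{\tau^+}v\cdot\nu^+-\mu_{\tau^-}\nabla_{\tau^-}v\cdot\nu^-\big)J_F(v),
\end{align*}
with penalties that satisfy
\begin{equation}\label{penalty}
 \alpha_F\geq(d+1)|F|^2\Big(\frac{\mu_{\tau^+}}{|\tau^+|}+\frac{\mu_{\tau^-}}{|\tau^-|}\Big).
\end{equation}
The method in \cite{Li} has $\mu_\tau=1$ and $\alpha_F=\alpha|F|/\operatorname{diam}F$. On a shape regular mesh it satisfies \eqref{penalty} whenever $\alpha\geq2(d+1)/c_0$.

\begin{theorem}\label{DG}
Under \textbf{\textup{B1}}, \textbf{\textup{B2}} and \eqref{penalty}, there is an SPD preconditioner $B_h^{\rm DG}$, with the cost bounds of Theorem~\ref{main}, such that
\[
 \kappa(B_h^{\rm DG}A_h^{\rm DG})\leq3(d+1)^2\gamma .
\]
\end{theorem}
\begin{proof}
Put $E(v)=a_h(v,v)+\sum_F\alpha_FJ_F(v)^2$. For a face $F$ of $\tau$, Young's inequality gives
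\[
 |F|\mu_\tau|\nabla_\tau v||J_F(v)|\leq\frac{\mu_\tau|\tau||\nabla_\tau v|^2}{2(d+1)}+\frac{(d+1)\mu_\tau|F|^2}{2|\tau|}J_F(v)^2 .
\]
Summing over all such pairs and using \eqref{penalty}, we obtain $\frac12E\preceq A_h^{\rm DG}\preceq\frac32E$. Each $J_F$ is a difference of two unknowns. Hence
\[
 L=\sum_\tau\Big(L_\tau^{\rm CR}+\frac12\sum_{F\subset\tau}\alpha_FJ_F^2\Big)
\]
is a connected network. Each unknown occurs in the terms of two adjacent elements only, so $L$ is subordinate to $G_h$. By \eqref{CRequiv}, $\frac2{3\gamma}A_h^{\rm DG}\preceq L\preceq(d+1)^2A_h^{\rm DG}$. Now apply Corollary~\ref{semidefinite}.
\end{proof}

Both theorems hold in particular on the surfaces of Corollary~\ref{surfaces}.

\section{Concluding remarks}\label{secconclusion}
Under \textbf{B1} and \textbf{B2}, optimal preconditioners for the linear Lagrange, CR and sufficiently penalized DG methods can be built deterministically without a reference surface or a grid hierarchy. Theorem~\ref{main} extends to Lagrange elements of a fixed degree $p$ on shape regular meshes. By scaling, $\|\nabla_\tau v\|_\tau^2$ and $\|v\|_\tau^2$ are equivalent to $h_\tau^{d-2}\sum_{i<j}(v_i-v_j)^2$ and $h_\tau^d\sum_iv_i^2$, where the $v_i$ are the nodal values on $\tau$. The resulting network is subordinate to $G_h$, and Corollary~\ref{semidefinite} applies with constants that now depend on $p$.

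We do not know whether a deterministic construction of linear cost exists without \textbf{B2}. We also leave open whether the large constants that come from Lemma~\ref{expander} and from the choice of $R_0$ can be reduced to a practical size.

\end{document}
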